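# Comparisons for Histogram Construction: How much sorting is enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate equi-height histogram is usually built by drawing a random sample and sorting it. The size of the sample is well understood. We ask how many *comparisons* are needed under the two error metrics of Chaudhuri, Motwani, and Narasayya. Let there be $k$ buckets, let the tolerance be a fraction $f$ of the bucket size, and put $\varepsilon=f/k$. We consider randomized comparison algorithms with success probability $3/4$, with $f$ below an absolute constant and $n\ge 2/\varepsilon^2$ distinct keys.

For the max error metric the answer is $\Theta(k\log^2k/f^2)$, or $\log k$ comparisons per sampled record. For the stricter separation metric it is $\Theta(\varepsilon^{-2})$, a constant per sampled record, and two rounds of comparisons suffice. Our main result is that if all comparisons must be chosen in advance, the cost of separation is
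$$\Theta\big(\varepsilon^{-2}\log^2(1/\varepsilon)\log k\big).$$
The same bound holds for max error when $f\le k^{-a}$ for a constant $a>0$. In particular, the best rank error for the median achievable with $n$ comparisons chosen in advance is $\Theta(\sqrt n\log n)$.

## 1 Introduction

Query optimizers summarize a column by an equi-height histogram, and on large tables they compute it from a sample. Chaudhuri, Motwani, and Narasayya [6] studied the sample size for two guarantees. A histogram is *$\delta$-deviant* if every bucket has nearly the right size. It is *$\delta$-separated* if every bucket has nearly the right contents. Their implementation sorts each new batch of records and merges it into the earlier ones.

When records are cheap to fetch and keys are expensive to compare, this sorting is the main cost. The sample size does not tell us how much of it is necessary, for three reasons:

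- An algorithm need not compute the exact quantiles of its sample.
- A record that is placed only roughly still carries information.
- Comparisons may have to be submitted in batches, so that one outcome cannot guide the next comparison.

We charge for comparisons alone and let the algorithm access any record for free. Write $\delta=fn/k$ and $\varepsilon=f/k$. Under the assumptions in the abstract, our contributions are:

**(a)** A $\delta$-deviant histogram takes $\Theta(k\log^2k/f^2)$ comparisons. Splitting the sample into its $k$ buckets is therefore optimal.

**(b)** A $\delta$-separated histogram takes $\Theta(\varepsilon^{-2})$ comparisons, and two rounds are enough. The stricter metric needs a larger sample, but that sample need not be sorted.

**(c)** In a single round, a $\delta$-separated histogram takes $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon)\log k)$ comparisons. The lower bound rests on an inequality that limits the information revealed by an *arbitrary* graph of comparisons.

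**(d)** In a single round, max error loses its advantage over separation. The two costs have the same order when $f\le k^{-a}$, and they always lie within a factor $O(\log^3k)$ of each other.

Section 2 sets up the model. Section 3 proves (a). Section 4 proves (b) and the upper bound in (c). Section 5 proves the one-round lower bounds, and Section 6 discusses the implications.

### 1.1 Related Work

The standard sample sizes are $O(k\log k/f^2)$ for max error and $O(\varepsilon^{-2})$ for separation; see [6] and the Dvoretzky–Kiefer–Wolfowitz inequality [12]. Later work on block sampling [5, 13] counts page reads. Work on quantile summaries [7, 11] mainly counts memory. Exact multiple selection is well understood [10], but its lower bounds do not apply to our approximate problem, as (b) illustrates.

Counting rounds of comparisons goes back to Valiant [15]. Alon and Azar [1] studied deterministic approximate sorting and selection in that model. The closest earlier work is by Braverman, Mao, and Weinberg [3]. The first round of their two-round partitioning algorithm uses nested random "skeleton" sets to find a key within $n^{1/2+o(1)}$ ranks of the median, with a near-linear number of comparisons. In our notation this is $\varepsilon^{-2-o(1)}$ comparisons for one quantile. We determine the exact order, for any number of buckets. We know of no earlier lower bound above $\Omega(\varepsilon^{-2})$ for the randomized one-round approximate median.

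Several of our tools are borrowed. Nested pivot sets come from [3], and our estimator is a telescoping sum as in multilevel Monte Carlo [9]. The random halving in [11] suggests another route to the count in (b), using many rounds, so the point of (b) is that two suffice. Our lower bounds use standard reductions to hypothesis testing [14], and the one in Section 3 resembles arguments for noisy computation [8]. The logarithmic perturbation in Section 5 is familiar from Mermin–Wagner arguments in statistical physics. The main new ingredient is Lemma 3.

## 2 Error Metrics and the Cost Model

We first recall the two metrics and define the cost of an algorithm. We then record the facts used in all the proofs.

### 2.1 Approximate Histograms

A column has $n$ distinct keys, and $k\ge2$ divides $n$. A histogram is given by separators $s_1<\dots<s_{k-1}$ chosen from the keys. Bucket $B_j$ contains the keys in $(s_{j-1},s_j]$, with the outer ends unbounded. The perfect histogram has buckets $B_j^*$ of size $n/k$.

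**Definition 1 ([6])** *A histogram is* $\delta$-deviant *if $\big||B_j|-n/k\big|\le\delta$ for all $j$. It is* $\delta$-separated *if the symmetric difference of $B_j$ and $B_j^*$ has size at most $\delta$ for all $j$.*

Throughout, $\delta=fn/k=\varepsilon n$, where $0<f\le f_0$ for a sufficiently small absolute constant $f_0$. We also assume $n\ge2/\varepsilon^2$.

Let $e_j=\operatorname{rank}(s_j)-jn/k$. The following facts are immediate.

- If all $|e_j|\le\delta/2$, the histogram is $\delta$-separated, and hence $\delta$-deviant.
- A $\delta$-separated histogram has $|e_j|\le\delta$, because $\delta<n/k$.
- A $\delta$-deviant histogram has $|e_j|\le j\delta$.

### 2.2 Comparisons and Rounds

**Definition 2** *An algorithm learns about keys only by comparing them. It may be randomized, and it must succeed with probability at least $3/4$ on every column. Its* cost *is its maximum number of comparisons. A* round *is a set of comparisons chosen before any of their outcomes is seen.*

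Access to records is free, so our lower bounds cover both record-level and block-level sampling.

For the upper bounds, a *draw* is a uniformly random record together with an independent uniform number $U\in(0,1)$. Its *position* is $(\operatorname{rank}-U)/n$. Positions are independent and uniform on $[0,1]$. They are unknown to the algorithm, but two of them can be compared with at most one key comparison. Since $\delta\ge4$, a draw within $\varepsilon/4$ of each $j/k$ gives a $\delta$-separated histogram.

For the lower bounds, we generate the keys independently from a continuous, strictly increasing distribution function $F$ on $[0,1]$. By [12], their empirical distribution function is uniformly within $\varepsilon$ of $F$, except with probability at most $2e^{-2n\varepsilon^2}<1/12$. Put $s_0=0$ and $s_k=1$. With probability at least $2/3$, the output of a correct algorithm then satisfies, for all $j$,
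$$|F(s_j)-j/k|\le2\varepsilon \tag{1}$$
in the case of separation, and
$$|F(s_j)-j/k|\le(j+1)\varepsilon,\qquad |F(s_j)-F(s_{j-1})-1/k|\le3\varepsilon \tag{2}$$
in the case of max error.

### 2.3 Two Standard Facts

We write $D(P\|Q)$ for relative entropy in nats, and include the algorithm's coins among its observations. We use the chain rule, data processing, and $D\le\chi^2$. Data processing applied to the indicator of an event $A$ with $P(A)\ge2/3$ gives
$$D(P\|Q)\ge\tfrac23\ln\frac1{Q(A)}-0.64. \tag{3}$$
If $Q(A)\le1/(3K)$, the right side is at least $\frac23\ln K+0.09$.

The next lemma is the usual sampling lower bound (compare [4]).

**Lemma 1** *Let $c\in[1/32,1/2]$. An algorithm that, for every $F$, finds a key $s$ with $|F(s)-c|\le2\varepsilon$ with probability at least $2/3$ has cost $\Omega(\varepsilon^{-2})$.*

**Proof.** Compare the uniform density with the density equal to $1-5\varepsilon/c$ on $[0,c]$ and $1+5\varepsilon/(1-c)$ elsewhere. A successful output has $s\le c+2\varepsilon$ in the first case and $s>c+2\varepsilon$ in the second. An algorithm of cost $M$ touches at most $2M+1$ keys, including its output. Revealing each of them contributes $O(\varepsilon^2)$ to the relative entropy. Now apply (3) with $K=1$. ∎

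## 3 The Cost of Max Error

We begin with any number of rounds. For max error, the natural algorithm cannot be improved.

**Theorem 1** *The optimal cost of constructing a $\delta$-deviant histogram is $\Theta(k\log^2k/f^2)$.*

### 3.1 Splitting the Sample

Take $N=mk-1$ draws, and use every $m$th one in sorted order as a separator. In terms of positions, each bucket length has the law of the $m$th smallest of $N$ uniform variables. By the Chernoff bound it lies within $(1\pm f/2)/k$, except with probability $2e^{-\Omega(f^2m)}$. Thus $m=O(\log k/f^2)$ suffices for all buckets. Recursive linear-time selection [2] finds the separators with $O(N\log k)$ comparisons.

### 3.2 Why Less Sorting Is Not Enough

For $k<32$, apply Lemma 1 to $s_1$. For $k\ge32$, we hide $\Theta(k)$ bits that any valid histogram must expose, and show that each useful observation costs $\Omega(\log k)$ comparisons.

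*The distributions.* Let $d=\lfloor\log_2(k/8)\rfloor$, $K=2^d$, and $\eta=10f$. Divide $[0,1]$ into $K$ equal cells. For $\omega\in\{0,1\}^K$, give the left half of cell $i$ density $1+\eta\omega_i$ and the right half density $1-\eta\omega_i$. The binary digits of a key are then fair, except for digit $d+1$, whose bias is $\eta\omega_i$ in cell $i$.

Each left half has mass at least $4/k$, so under (2) it contains a whole bucket. The length of that bucket is at least $(1-3f)/k$ if $\omega_i=0$. It is at most $(1+3f)/((1+\eta)k)<(1-3f)/k$ if $\omega_i=1$. Hence the values of the separators yield a guess $\hat\omega$ that equals $\omega$ with probability at least $2/3$.

*Revealing digits.* Maintain a known binary prefix of every key. To compare two keys, extend the shorter prefix (either one, in a tie) one digit at a time, until the prefixes disagree. At least every second step starts from unequal lengths, and such a step ends the comparison with probability at least $1/4$. So $M$ comparisons reveal at most $8M$ digits in expectation. At the end, reveal the separators completely.

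Let $P_\omega$ be the law of this transcript. Let $N_i$ count the keys in cell $i$ whose digit $d+1$ is revealed. Apart from the separators, each such key used more than $d$ digits, so
$$\sum_i\mathbb E_\omega N_i\le 8M/d+k.$$
Let $\omega^i$ be $\omega$ with bit $i$ flipped. The chain rule gives
$$D(P_\omega\|P_{\omega^i})\le2\eta^2\,\mathbb E_\omega N_i.$$

*Counting information.* Averaged over $\omega$ and $i$, the probability $P_{\omega^i}(\hat\omega=\omega)$ is at most $1/(3K)$. Indeed, for each true vector these are $K$ disjoint ways to fail. By (3) and Jensen's inequality,
$$\frac{2\eta^2}{K}\Big(\frac{8M}{d}+k\Big)\ge\tfrac23\ln K+0.09.$$
Since $K>k/16$, we have $2\eta^2k/K\le0.09$ for $f\le1/200$. Therefore $M\ge Kd\ln K/(24\eta^2)$, which proves Theorem 1. ∎

## 4 Separation Without Sorting

For separation, most sampled records need only be placed roughly. We describe one estimator and then two ways to schedule its comparisons. In this section $\alpha=\varepsilon/24$.

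### 4.1 Nested Pivots

Take $H=2^T$ draws, called *pivots*. Let $P_0$ be empty, and let $P_t$ consist of the first $2^t$ pivots for $1\le t\le T$. For a pivot $y$, let $a_t(y)$ be the largest element of $P_t\cup\{0\}$ that is at most $y$. The intervals
$$I_t(y)=\big(a_{t-1}(y),\,a_t(y)\big],\qquad t=1,\dots,T,$$
partition $(0,y]$.

**Nested Pivot Algorithm:**

1. Determine the order of the pivots.
2. For each $t$, take a set $Q_t$ of $h_t$ fresh draws, and locate each of them among the pivots of $P_t$.
3. For each pivot $y$, compute $\hat y=\sum_t|Q_t\cap I_t(y)|/h_t$.
4. Output as $s_j$ a pivot whose estimate $\hat y$ is closest to $j/k$.

Step 3 needs no further comparisons, since both endpoints of $I_t(y)$ lie in $P_t\cup\{0\}$. Given the pivots, $\hat y$ is a sum of independent variables, with mean $y$ and variance at most $\sum_t|I_t(y)|/h_t$. Deep levels deal with short intervals, so they need few draws.

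### 4.2 Two Rounds

**Theorem 2** *A $\delta$-separated histogram can be constructed in two rounds at cost $O(\varepsilon^{-2})$. Cost $\Omega(\varepsilon^{-2})$ is necessary with any number of rounds.*

**Proof.** The lower bound is Lemma 1 applied to $s_{\lfloor k/2\rfloor}$. For the upper bound, let $H$ be the least power of two that is at least $\alpha^{-5/4}$. Let $h_t=\lceil A\,2^{-3t/4}\alpha^{-2}\rceil$ for a large constant $A$.

*Accuracy.* Among $m$ uniform points, some gap exceeds $u$ with probability at most $(m+1)e^{-mu}$. So with probability at least $0.99$, every gap of every $P_t\cup\{0,1\}$ is at most $8(t+1)2^{-t}$. On this event $|I_t(y)|\le16t2^{-t}$. The gaps of $P_T$ are also at most $\alpha$, since $f_0$ is small.

At level $t$ there are at most $2^t$ nonempty intervals $I_t(y)$, one for each right endpoint. By Bernstein's inequality, except with probability $2^{t+1}e^{-8t}$, each of their lengths is estimated to within
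$$\sqrt{\frac{16t\cdot16t2^{-t}}{h_t}}+\frac{8t}{h_t}\;\le\;\frac{16\,t\,2^{-t/8}\alpha}{\sqrt A}+\frac{16\,T\alpha^{17/16}}{A}.$$
The failure probabilities sum to less than $0.01$. The errors sum to at most $\alpha$ for large $A$, because $T^2\alpha^{1/16}$ is bounded. Every output is then within $3\alpha$ of its target.

*Scheduling.* Write $t'=\lceil t/2\rceil$. In the first round, compare every pivot with all of $P_{T'}$, and every draw in $Q_t$ with all of $P_{t'}$. In the second round, compare all pairs of remaining pivots that share a gap of $P_{T'}$. Also compare each draw in $Q_t$ with the pivots of $P_t$ that lie in its gap of $P_{t'}$. This completes steps 1 and 2.

Two further draws share a gap of $m$ pivots with probability $2/(m+2)$. The expected number of comparisons is thus
$$O\Big(H^{3/2}+\sum_th_t2^{t/2}\Big)=O(\alpha^{-2}).$$
Aborting at ten times this expectation keeps the failure probability below $1/4$. ∎

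### 4.3 One Round

In one round, a draw in $Q_t$ is compared with all $2^t$ pivots of $P_t$. We give every level the same budget $B$, so each level contributes variance about $1/B$. For one quantile this calls for $B\approx T/\varepsilon^2$, and a total of about $T^2/\varepsilon^2$ comparisons. The following lemma controls the irregular spacing of the pivots.

**Lemma 2** *Let $T\ge2$. With probability at least $0.99$, every pivot $y$ satisfies $W(y):=\sum_t2^t|I_t(y)|\le16T$.*

**Proof.** Fix one pivot and condition on its position $y$. Put $g_t=y-a_t(y)$. Summation by parts gives
$$W(y)\le2+\sum_{t=1}^{T-1}2^tg_t.$$
Once this pivot belongs to $P_t$, we have $g_t=0$. Before that, $g_t$ is at most the distance from $y$ to the nearest point on its left in $(P_t\setminus P_{t-1})\cup\{0\}$. These distances are independent, and the $t$th exceeds $u$ with probability at most $e^{-2^{t-1}u}$.

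Hence $W(y)$ is stochastically dominated by $2+2(E_1+\dots+E_{T-1})$, where the $E_t$ are independent standard exponentials. It follows that $\mathbb Ee^{W(y)/4}\le2^T$. By Markov's inequality and a union bound, the failure probability is at most $4^Te^{-4T}<0.01$. ∎

**Theorem 3** *A $\delta$-separated histogram can be constructed in one round at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon)\log k)$.*

**Proof.** Let $\lambda=10\ln(2k)$, and let $H=2^T$ be the least power of two that is at least $\lambda/\alpha$. Put $B=64\lambda T/\alpha^2$ and $h_t=\lceil B2^{-t}\rceil$. Compare all pairs of pivots, and compare all of $Q_t$ with all of $P_t$. The cost is $O(H^2+TB)$, which is within the stated bound.

On the event of Lemma 2, each $\hat y$ has conditional variance at most $16T/B=\alpha^2/(4\lambda)$. Its summands are at most $1/h_T\le\alpha/(32T)$, and $24T\ge\lambda$. Bernstein's inequality gives
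$$\Pr\big[|\hat y-y|\ge i\alpha\mid\text{pivots}\big]\le2e^{-i\lambda}\qquad(i=1,2,\dots).$$

Fix a target $c=j/k$. Some pivot lies within $\alpha$ of $c$, except with probability $e^{-2\lambda}$. Say that a pivot is in *ring $i$* if $2(i-1)\alpha\le|y-c|<2i\alpha$, and call it *bad* if also $|\hat y-y|\ge i\alpha$. Each ring has at most $4\alpha H\le8\lambda$ pivots in expectation. So the probability that the event of Lemma 2 holds and some pivot is bad is at most
$$\sum_{i\ge1}16\lambda e^{-i\lambda}\le17\lambda e^{-\lambda}.$$

If no pivot is bad, the pivot within $\alpha$ of $c$ has $|\hat y-c|<2\alpha$. Every pivot in a ring $i\ge4$ has $|\hat y-c|>(i-2)\alpha\ge2\alpha$. The output therefore lies within $6\alpha=\varepsilon/4$ of $c$. Over all targets, the failure probability is at most $0.01+k(e^{-2\lambda}+17\lambda e^{-\lambda})<1/4$. ∎

## 5 The Inherent Cost of a Single Round

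We now show that all three logarithms in Theorem 3 are necessary. A one-round algorithm may use any comparison graph, and may combine the outcomes in any way.

**Theorem 4** *Every one-round algorithm has cost*

1. *$\Omega\big(\varepsilon^{-2}\log^2(1/\varepsilon)\log k\big)$ if it constructs a $\delta$-separated histogram;*
2. *$\Omega\big(\varepsilon^{-2}\log^2(1/f)\log\min\{k,1/f\}\big)$ if it constructs a $\delta$-deviant histogram.*

The idea is to move mass across a target quantile. At distance $\rho$ from the target we change the density by $\theta/\rho$, over a range of distances of logarithmic width $L$. This moves the quantile by $\theta L$. We will show that a comparison chosen in advance reveals only $O(\theta^2)$ information about the change, *however large $L$ is*.

### 5.1 What a Fixed Set of Comparisons Reveals

**Lemma 3** *Let $G$ be a graph with $m$ edges. Give each vertex $v$ an independent key $\xi_v\rho_v$. The* radius *$\rho_v$ is uniform on $[0,1]$, and the* sign *$\xi_v=\pm1$ has conditional mean $\beta(\rho_v)$. Suppose that*
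$$0\le\beta(\rho)\le\min\{\theta/\rho,\ \beta_0\},\qquad\beta_0\le1/2.$$
*An observer sees the comparisons along the edges. It then selects at most $K$ vertices and sees their keys. Let $P$ be the law of its observations, and let $Q$ be the law when $\beta\equiv0$. Then*
$$D(P\|Q)\le11\,\theta^2m+4K\beta_0^2.$$

**Proof.** Call $u$ an *inner neighbor* of $v$ if they are adjacent and $\rho_u<\rho_v$. The comparison of $u$ and $v$ is then determined by the sign $\xi_v$.

Radii have the same law under $P$ and $Q$, so it is tempting to reveal them all. That would make the signs too informative and lose a logarithm. We instead keep some of them hidden.

Call a vertex *single* if it has exactly one inner neighbor. Call it *hidden* if it is single and its inner neighbor is not single. No two hidden vertices are adjacent. Let $Z$ record which endpoint of each edge is inner, together with the radii of all vertices that are not hidden. Then $Z$ has the same law under $P$ and $Q$.

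Given $Z$, the hidden radii are independent. The radius of a hidden vertex $v$ is uniform on $(p_v,q_v)$, where $p_v$ and $q_v$ are the two smallest radii among its neighbors. (We set $q_v=1$ if $v$ has only one neighbor.) Consequently the keys are independent given $Z$. Under $P$, the sign $\xi_v$ has conditional mean
$$b_v=\begin{cases}\beta(\rho_v)&\text{if $v$ is not hidden},\\[2pt] \dfrac1{q_v-p_v}\displaystyle\int_{p_v}^{q_v}\beta(\rho)\,d\rho&\text{if $v$ is hidden}.\end{cases}$$

Reveal $Z$ and the sign of every vertex that has an inner neighbor. This determines all the comparisons. A sign with mean $b$ has relative entropy at most $b^2$ from a fair sign. So the revealed data have relative entropy at most $\mathbb E\sum_v b_v^2$, summed over vertices with an inner neighbor. We split this sum into three parts, writing $d_v$ for the degree of $v$.

*Vertices with at least two inner neighbors.* Given $\rho_v=\rho$, this case has probability at most $\min\{1,d_v^2\rho^2\}$. The contribution of $v$ is at most
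$$\int_0^1\frac{\theta^2}{\rho^2}\min\{1,d_v^2\rho^2\}\,d\rho\le2\theta^2d_v.$$
The total is at most $4\theta^2m$.

*Single vertices that are not hidden.* Such a vertex $v$ has an inner neighbor $u$ that is itself single. Fix the ordered edge $(v,u)$, where necessarily $d_u\ge2$, and condition on $\rho_u=\rho$. Exactly one of the other neighbors of $u$ is inner with probability $(d_u-1)\rho(1-\rho)^{d_u-2}$. Independently of this,
$$\mathbb E\big[\beta(\rho_v)^2\,\mathbf 1\{\rho_v>\rho\}\big]\le\theta^2/\rho.$$
The ordered edge thus contributes at most
$$\theta^2\int_0^1(d_u-1)(1-\rho)^{d_u-2}\,d\rho=\theta^2.$$
The total is at most $2\theta^2m$.

*Hidden vertices.* Given the radii of its neighbors, $v$ is single with probability $q_v-p_v$. If it is hidden, then $b_v\le\theta\ln(q_v/p_v)/(q_v-p_v)$. Its contribution is therefore at most
$$\theta^2\,\mathbb E\,\frac{\ln^2(q_v/p_v)}{q_v-p_v}.$$
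The ratio $p_v/q_v$ is uniform on $[0,1]$ and independent of $q_v$. Also $\mathbb E[1/q_v]=d_v$, since $q_v$ has the $\mathrm{Beta}(2,d_v-1)$ law when $d_v\ge2$. The contribution is thus at most
$$\theta^2d_v\int_0^1\frac{\ln^2u}{1-u}\,du=2\zeta(3)\,\theta^2d_v.$$
The total is at most $5\theta^2m$.

The three parts sum to at most $11\theta^2m$.

Finally, the revealed data determine which vertices are selected, and the keys remain conditionally independent. The conditional likelihood ratio of a key is $(1+\xi_v\beta(\rho_v))/(1+\xi_vb_v)$ if its sign was revealed, and $1+\xi_v\beta(\rho_v)$ otherwise. Both are within $2\beta_0$ of $1$. Each selected key therefore adds at most $4\beta_0^2$. ∎

### 5.2 Shifting One Quantile

Fix $0<r_0<r_1$ and $\tau>0$. Put $L=\ln(r_1/r_0)$ and $\theta=\tau/L$. For a center $c\in[r_1,1-r_1]$, let $F_c$ have density
$$1+\frac{\theta}{x-c}\,\mathbf 1\{r_0\le|x-c|\le r_1\}.$$
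Then
$$F_c(x)=x-\tau\ \text{ if }|x-c|\le r_0,\qquad F_c(x)=x\ \text{ if }|x-c|\ge r_1. \tag{4}$$

**Lemma 4** *Suppose $L\ge1$ and $r_0\ge10\tau\sqrt K$. Consider $K+1$ hypotheses: the uniform distribution and $F_{c_1},\dots,F_{c_K}$. Suppose a one-round algorithm of cost $M$ outputs $K$ keys whose values identify the hypothesis with probability at least $2/3$ in every case. Then*
$$M\ge\frac{L^2\ln(2K)}{700\,\tau^2}.$$

**Proof.** Let $P_i$ be the law of the coins, the comparison outcomes, and the $K$ values under $F_{c_i}$. Let $P_0$ be their law under the uniform distribution. Fix the coins, and hence the comparison graph.

Reveal all keys outside the window $[c_i-r_1,c_i+r_1]$. This information has the same law under both hypotheses, and it determines every comparison involving such a key. The keys inside the window are independent. They span at most $4r_1^2M$ edges in expectation.

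Rescale the window to $[-1,1]$. Lemma 3 applies with $\theta/r_1$ in place of $\theta$, and with $\beta_0=\theta/r_0\le1/(10\sqrt K)$. It gives
$$D(P_i\|P_0)\le44\,\theta^2M+0.04.$$

Under $P_0$, some $i\ge1$ is reported with probability at most $1/(3K)$. For that $i$, inequality (3) yields
$$44\,\theta^2M\ge\tfrac23\ln K+0.05\ge\tfrac1{14}\ln(2K).$$
Substituting $\theta=\tau/L$ completes the proof. ∎

### 5.3 Proof of Theorem 4

*Separation.* Let $K=\lfloor k^{1/4}\rfloor$. For $1\le i\le K$, put $j_i=i\lfloor k/(K+1)\rfloor$ and $c_i=j_i/k$. These centers are at least $1/(4K)$ from each other and from $0$ and $1$. Take
$$\tau=5\varepsilon,\qquad r_0=50\varepsilon\sqrt K,\qquad r_1=\frac1{8K}.$$
Since $K\le\varepsilon^{-1/4}$ and $f_0$ is small,
$$L\ge\tfrac58\ln(1/\varepsilon)-\ln400\ge\tfrac12\ln(1/\varepsilon).$$

Suppose (1) holds. Under the uniform distribution, each $s_{j_i}$ is within $2\varepsilon$ of its center. Under $F_{c_i}$, equation (4) gives $s_{j_i}\ge c_i+3\varepsilon$, while the other selected separators remain within $2\varepsilon$ of their centers. These $K$ values identify the hypothesis. Lemma 4 and $\ln(2K)\ge\frac14\ln k$ prove part 1.

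*Max error.* Separators can now drift from their targets, so we use only the first few. Let $K=\min\{k-1,\lfloor f^{-1/2}\rfloor\}$ and $c_i=i/k$ for $1\le i\le K$. Take
$$\tau=7\varepsilon,\qquad r_0=70\varepsilon K,\qquad r_1=\frac1{2k}.$$
Then $L=\ln(1/(140fK))\ge\frac14\ln(1/f)$.

Suppose (2) holds. For $j\le K$, the value $F(s_j)$ is within $(K+1)\varepsilon$ of $j/k$. We have $(K+1)\varepsilon+\tau\le r_0<r_1$. Under $F_{c_i}$, equation (4) therefore gives $s_i=F(s_i)+\tau$, and $s_j=F(s_j)$ for the other $j\le K$.

It follows that bucket $i$ has length at least $1/k+4\varepsilon$. Each of the other first $K$ buckets has length at most $1/k+3\varepsilon$. Under the uniform distribution, all $K$ have length at most $1/k+3\varepsilon$. So $s_1,\dots,s_K$ identify the hypothesis. Lemma 4 and $\ln(2K)\ge\frac12\ln\min\{k,1/f\}$ prove part 2. ∎

## 6 Implications of the Bounds

The table collects the optimal costs, under the assumptions of Section 2.

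| Guarantee | Any number of rounds | One round |
|---|---|---|
| $\delta$-deviant | $\Theta(k\log^2k/f^2)$ | $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon)\log k)$ if $f\le k^{-a}$ |
| $\delta$-separated | $\Theta(\varepsilon^{-2})$, attained in two rounds | $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon)\log k)$ |

The constants in the upper right entry depend on $a>0$. All the others are absolute.

**Example 1** *Let $f=1/k$, with $k$ large. With unrestricted rounds, max error costs $\Theta(k^3\log^2k)$ comparisons and separation costs $\Theta(k^4)$. In one round, both cost $\Theta(k^4\log^3k)$. A second round saves a factor of order $\log^3k$ for separation. For max error, adaptivity is worth a factor of order $k\log k$.*

The case $k=2$ settles the one-round approximate median.

**Corollary 1** *Let $n$ be large and even. With $n$ comparisons in one round, the least rank error for the median that can be guaranteed with probability $3/4$ is $\Theta(\sqrt n\log n)$. With two rounds, error $O(\sqrt n)$ is achievable.*

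**Proof.** Apply Theorems 3 and 4 with $k=2$ and $\varepsilon$ a suitable constant multiple of $(\log n)/\sqrt n$. This satisfies $n\ge2/\varepsilon^2$. For two rounds, apply Theorem 2 with $\varepsilon$ a large constant multiple of $1/\sqrt n$. ∎

One case of the table is not tight. For max error in one round with $f=k^{-o(1)}$, Theorems 3 and 4 leave a gap of at most $O(\log^3k)$. For constant $f$, they place the cost between $\Omega(k^2)$ and $O(k^2\log^3k)$. We also have not determined the cost of max error in a fixed number of rounds greater than one.
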